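# MATRIX-FREE LOCAL MINIMIZATION WITH RANK-DEFICIENT JACOBIANS: OPTIMAL DETERMINISTIC COMPLEXITY FOR ANALYTIC PROBLEMS OF BOUNDED NULLITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a matrix-free algorithm for equality constrained optimization that needs no constraint qualification. For data with three bounded derivatives, both first-order residuals vanish with the tolerance. Every limit point minimizes the constraint violation on a ball of fixed radius, and minimizes the objective among the least violating points of that ball. The convergence theorem of Curtis, Nocedal, and Wächter gives only first-order conditions, and in the rank-deficient case it gives dual feasibility only if a penalty parameter stays bounded.

Our main result is a worst-case bound for analytic data. Suppose that the Hessian of the squared violation has at most $d$ eigenvalues below a fixed threshold at its approximate second-order points. At a feasible point, this says that the Jacobian has numerical nullity at most $d$. Then accuracy $\epsilon$ costs $O(K\log^{d+1}(1/\epsilon))$ evaluations and matrix-vector products, plus $O(K)$ low-accuracy eigenspace computations. Here $K$ is a packing number of the nearly stationary set and is independent of $\epsilon$. The implied constants depend only on $d$, the threshold, and a smoothness bound. We prove that the exponent $d+1$ is optimal among deterministic matrix-free methods that deliver such approximate local solutions.

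**Key words.** equality constrained optimization, matrix-free methods, rank deficiency, Lyapunov–Schmidt reduction, worst-case complexity, lower bounds

**AMS subject classifications.** 49M37, 65K05, 65Y20, 90C26, 90C30, 90C60

## 1. Introduction.

Very large nonlinear optimization problems can be treated by methods that use derivative matrices only through products with vectors. Such methods are well understood when the constraint Jacobian has full rank. Two difficulties arise when rank is lost, or nearly lost. First-order conditions may then say little about optimality. In addition, the available bounds on the work either grow polynomially in the reciprocal of the accuracy or depend on the conditioning of the individual problem.

We address both difficulties for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^t$. Write $g$ for the gradient of $f$ and $A$ for the Jacobian of $c$, and measure infeasibility by

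$$\varphi(x)\triangleq\tfrac12\|c(x)\|^2 .$$

Curtis, Nocedal, and Wächter [7, Theorem 3.3] study the limits

$$A_k^Tc_k\to0\qquad\text{and}\qquad g_k+A_k^T\lambda_{k+1}\to0\tag{1.2}$$

for their matrix-free Algorithm TRINS. Under boundedness assumptions, they prove that the first limit always holds and that the second holds if the penalty parameter is bounded. If all limit points of $\{A_k\}$ have full row rank, then that parameter is bounded and $c_k\to0$. No rate is given.

It is classical that accurate stationary points of the quadratic penalty function satisfy both limits without a rank condition [16, Chapter 17]. However, a constraint qualification is needed to pass from such limits to first-order optimality [1], and without one they can hold at useless points. Consider

$$\min\ \delta x_1-x_2\quad\text{s.t.}\quad x_1x_2=0,\quad x_2^2=0 .$$

Substituting $x=\mu^{1/3}\xi$ turns $\varphi+\mu f$ into a positive multiple of $\frac12\xi_2^2(\xi_1^2+\xi_2^2)+\delta\xi_1-\xi_2$. For $\delta=0$ this function has a nondegenerate local minimizer at $(0,2^{-1/3})$, which persists for small $\delta>0$. Thus strict local minimizers of the penalty function converge to the origin as $\mu\to0$, and both residuals in (1.2) vanish in the limit. Yet the feasible set is a line through the origin along which $f$ has nonzero slope.

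We therefore ask for more. Given a starting point $x_0$, let

$$\mathcal L\triangleq\{x:\varphi(x)\le\varphi(x_0)+1\}.$$

We call $x\in\mathcal L$ an *$(\epsilon,\rho)$-solution* if every $x'$ with $\|x'-x\|\le\rho$ satisfies

$$\|c(x)\|\le\|c(x')\|+\epsilon,\tag{1.3a}$$

$$f(x)\le f(x')+\epsilon\quad\text{whenever }\|c(x')\|\le\|c(x)\|.\tag{1.3b}$$

The radius $\rho$ will not shrink with $\epsilon$. A feasible $(0,\rho)$-solution is a local minimizer of (1.1). An infeasible one is a local minimizer of the violation that has the best objective value among nearby points with the same violation.

Work is measured in *oracle calls*. Given $x,u\in\mathbb R^n$ and $\lambda\in\mathbb R^t$, one call returns $f(x)$, $g(x)$, $c(x)$, $A(x)u$, $A(x)^T\lambda$, and the products of $u$ with the Hessians of $f$ and $\lambda^Tc$ at $x$. Arithmetic is exact.

The cost is governed by the number $d$ of small eigenvalues of $\nabla^2\varphi$ at approximate second-order points of $\varphi$. At a feasible point $\nabla^2\varphi=A^TA$, so $d$ counts the degrees of freedom $n-t$ together with the numerical loss of rank. This number can be small while $n$ is huge, as when a few design variables control a discretized state equation near a bifurcation. We prove three results.

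- For data with three bounded derivatives, our algorithm returns an $(\epsilon,r)$-solution, with $r$ independent of $\epsilon$, at which both first-order residuals are at most $\epsilon$. Letting $\epsilon\to0$ gives both limits in (1.2) and local optimality of all limit points (Theorem 3.6(a), (b)).
- For analytic data, it makes $O(K\log^{d+1}(1/\epsilon))$ oracle calls and $O(K)$ eigenspace computations, where $K$ is a packing number independent of $\epsilon$ (Theorem 3.6(c)). The bound does not involve the sizes of the $d$ small eigenvalues, so it covers near rank deficiency uniformly. With randomization, the cost of each eigenspace computation is logarithmic in $n$ (Corollary 4.2).
- For every $d\ge1$, there is a class of this kind on which every deterministic method needs $\Omega(\log^{d+1}(1/\epsilon))$ oracle calls to find an $(\epsilon,\rho)$-solution, for any fixed $\rho\in(0,1]$ (Theorem 3.9).

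The theory in [7] has been extended to stochastic objectives [2], and polynomial complexity bounds that allow rank deficiency are given in [17]. With full-rank Jacobians, recent methods reach first-order points in $O(\epsilon^{-2})$ iterations [21] or $O(\epsilon^{-3/2})$ iterations [8]. Polynomial bounds are also known under a Polyak–Łojasiewicz condition [10] and without constraint qualifications [3, 6]. These results need neither analyticity nor small nullity, and ours does not replace them outside our class. Within it, we obtain polylogarithmic rather than polynomial dependence on $1/\epsilon$, together with (1.3).

Fast local convergence at degenerate solutions is known for stabilized SQP near noncritical multipliers [12, 24]. Singular roots of analytic or polynomial systems can be computed by endgames [13, 14]. These are local techniques for an individual problem. We know of no earlier matching bounds for a class of problems that is allowed to approach rank deficiency.

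Our algorithm is built from known ideas. It performs a Lyapunov–Schmidt reduction by a fixed-point iteration, much as in the recursive projection method [19]. Exhaustive treatment of a few nonconvex directions appears in [23], Chebyshev surrogates in [4], and minimization over successive balls in [5]. The lower bound uses Nemirovsky's rotation argument [15] and matrix residual polynomials, which are familiar from block Krylov methods [20]. Its main step is a determinant estimate showing that the number of linear systems to be solved and the cost of solving one of them must multiply.

Section 2 develops the algorithm. Section 3 proves the upper and lower bounds, §4 shows how to carry out the two auxiliary computations, and §5 lists limitations and open questions.

*Notation.* Vector norms are Euclidean, also on $\mathbb C^n$, and derivatives carry the induced multilinear norms. The closed real ball with center $x$ and radius $\rho$ is $\mathbb B(x,\rho)$. The eigenvalues of $\nabla^2\varphi(x)$ are $\nu_1(x)\le\dots\le\nu_n(x)$, and $\nu_{n+1}\triangleq+\infty$. A subscript $k$ on a function denotes evaluation at $x_k$.

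## 2. A Matrix-free Reduction Method.

The method takes a tolerance $\epsilon\in(0,\frac12]$ and three problem constants: a derivative bound $\beta\ge1$, a spectral threshold $\sigma\in(0,1]$, and a nullity bound $d\in\{1,\dots,n\}$. Their meaning is fixed in Assumption 3.1. From them we define

$$\kappa\triangleq\frac{\sigma}{16\beta},\qquad r\triangleq\frac{\kappa^2}{5\sqrt d},\qquad \tau\triangleq\frac r4,\qquad \gamma\triangleq\frac{\sigma\tau^2}{24\beta^2},\tag{2.1}$$

none of which depends on $\epsilon$, and

$$\mu\triangleq\frac1\beta\min\Big\{\gamma,\frac{\epsilon^2}{4}\Big\},\qquad \eta\triangleq\frac{\mu^2\epsilon^2}{4\beta}.\tag{2.2}$$

We will often use the inequalities $\mu\le\beta\mu\le\gamma\le\tau\le r\le\kappa^2$ and $\kappa\le\sigma/16$. Progress is measured by the penalty function

$$P(x)\triangleq\varphi(x)+\mu f(x).$$

A value of $P$, a gradient of $P$, or a product with $\nabla^2\varphi$ takes at most three oracle calls.

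While $\|\nabla\varphi\|>\tau$, a short gradient step reduces $P$ by an amount independent of $\epsilon$. At other points we call a routine that either finds negative curvature or separates off the directions of low curvature.

**Deflation condition.** *At a point $x\in\mathcal L$ with $\|\nabla\varphi(x)\|\le\tau$, the routine returns either a unit vector $v$ with*

$$v^T\nabla^2\varphi(x)v\le-\tfrac12\sigma,\tag{2.3}$$

*or a matrix $Y\in\mathbb R^{n\times d}$ with orthonormal columns such that*

$$z^T\nabla^2\varphi(x)z\ge\tfrac12\sigma\|z\|^2\quad\text{whenever }Y^Tz=0.\tag{2.4}$$

This condition does not involve $\epsilon$, and it does not ask for the exact rank of any matrix.

Suppose that $Y$ is returned at $\bar x$, and put $\Pi\triangleq I-YY^T$. For fixed $y\in\mathbb R^d$, minimizing $P(\bar x+Yy+z)$ over small $z\in\operatorname{range}(\Pi)$ is a well-conditioned problem. We treat it by the *slice iteration*

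$$z^0(y)=0,\qquad z^{j+1}(y)=z^j(y)-\beta^{-1}\Pi\nabla P\big(\bar x+Yy+z^j(y)\big).\tag{2.5}$$

What remains is a function of $d$ variables, which we minimize globally over the cube $\mathcal Q\triangleq[-2r,2r]^d$.

Let $\Lambda_D\triangleq1+\log(D+1)$. Choose $D$, and then $J$, as the least positive integers with

$$3\beta d\,\Lambda_D^d\,4^{-D}\le\frac{\eta}{16},\qquad \beta\Lambda_D^d\,e^{-4\kappa J}\le\frac\eta{16}.\tag{2.6}$$

Define the computable function $\tilde\psi(y)\triangleq P(\bar x+Yy+z^J(y))$.

**Reduced step.** *Form the polynomial $p$ of degree at most $D$ in each variable that interpolates $\tilde\psi$ on the grid $\{2r\cos(i\pi/D):0\le i\le D\}^d$. Find $\hat y\in\mathcal Q$ with $p(\hat y)\le\min_{\mathcal Q}p+\eta/8$, and return $x^+\triangleq\bar x+Y\hat y+z^J(\hat y)$.*

This form of the step is for analytic data. For data that are only smooth we use a *grid variant*, in which $\hat y$ minimizes $\tilde\psi$ over a finite subset of $\mathcal Q$ that comes within $\eta/(16\beta)$ of every point of $\mathcal Q$.

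A reduced step produces a point that is nearly as good as any point of $\mathbb B(\bar x,2r)$. Hence the method may stop if a later iterate comes within distance $r$ of $\bar x$. This rule makes the number of reduced steps independent of $\epsilon$.

> **Algorithm RED: Reduction with Deflation**
>
> Choose $x_0$, compute the parameters (2.1), (2.2), and (2.6), and set $\mathcal C\leftarrow\emptyset$.
>
> For $k=0,1,2,\dots$:
>
> 1. If $x_k$ is within distance $r$ of a point of $\mathcal C$, stop.
> 2. If $\|\nabla\varphi_k\|>\tau$, set $v\leftarrow-\nabla\varphi_k/\|\nabla\varphi_k\|$. Otherwise call the deflation routine. If it returns a vector $v$, choose its sign so that $v^T\nabla\varphi_k\le0$.
> 3. If a vector $v$ was obtained, take the *descent step* $x_{k+1}\leftarrow x_k+(\tau/\beta)v$.
> 4. If a matrix $Y$ was obtained, compute the reduced step $x^+$ from $\bar x=x_k$. If $P(x^+)>P(x_k)-\eta/2$, stop. Otherwise add $x_k$ to $\mathcal C$ and set $x_{k+1}\leftarrow x^+$.
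>
> On stopping, return $x\leftarrow x_k$ and $\lambda\leftarrow c(x_k)/\mu$.

## 3. Algorithm Analysis.

Our qualitative results need only the following assumption.

**Assumption 3.1.** *The functions $f$ and $c$ are three times continuously differentiable, and the following hold at every $x\in\mathcal L$.*

*(a) On the open unit ball about $x$, the functions $f$ and $\varphi$ and their first three derivatives are bounded in norm by $\beta$.*

*(b) At least one of the inequalities $\|\nabla\varphi(x)\|\ge\sigma$, $\ \nu_1(x)\le-\sigma$, and $\nu_{d+1}(x)\ge\sigma$ holds.*

Part (b) excludes no problem, since it always holds with $d=n$. Its role is to define the parameter $d$. The case $d=0$ would be essentially the strict saddle property of [9] for $\varphi$. Since $\tau<\sigma$, part (b) also ensures that the deflation condition can be met by eigenvectors.

If $\mathcal L$ is compact, then (b) holds for some $\sigma>0$ as soon as $d$ bounds the nullity of $\nabla^2\varphi$ at the second-order stationary points of $\varphi$ in $\mathcal L$. Indeed, for $d<n$ the function $\max\{\|\nabla\varphi\|,-\nu_1,\nu_{d+1}\}$ is then continuous and positive on $\mathcal L$.

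The complexity bound uses a second assumption.

**Assumption 3.2.** *(a) For every $x\in\mathcal L$, the functions $f$ and $\varphi$ extend holomorphically to the open unit ball about $x$ in $\mathbb C^n$, and the bounds of Assumption 3.1(a) hold there.*

*(b) There is a finite $K\ge1$ such that any subset of $\{x\in\mathcal L:\|\nabla\varphi(x)\|\le\tau\}$ with pairwise distances greater than $r$ has at most $K$ elements.*

After a rescaling of the variables, every real analytic problem with compact $\mathcal L$ satisfies both assumptions.

In general $d$ and $K$ can grow with $n$, but they do not for uniformly compact perturbations of the identity. To see this, consider problems posed on finite-dimensional subspaces of one Hilbert space, with a common $\beta$. Suppose that one compact set $\mathcal K$ contains $\nabla\varphi(x)-x$ and $\nabla^2\varphi(x)v-v$ for every problem, every $x\in\mathcal L$, and every unit vector $v$. Orthonormal eigenvectors with eigenvalues below $\frac12$ give points of $\mathcal K$ that are more than $\frac12$ apart. Points as in Assumption 3.2(b) give points of $\mathcal K$ that are more than $r-2\tau=r/2$ apart. With $\sigma=\frac12$, both $d$ and $K$ can therefore be bounded independently of the subspace.

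### 3.1. Well-posedness of Algorithm RED.

Assumption 3.1 is in force in this subsection and the next. The reduced step is taken in its interpolation form when Assumption 3.2(a) holds, and in its grid variant otherwise. In the first two lemmas, $\bar x\in\mathcal L$ satisfies $\|\nabla\varphi(\bar x)\|\le\tau$, and $Y$ satisfies (2.4) at $\bar x$.

**Lemma 3.3.** *For $\|y\|<\kappa^2$, the iterates (2.5) satisfy $\|z^j(y)\|\le\kappa$ and converge to a point $z(y)$, with*

$$\|z^j(y)-z(y)\|\le\kappa e^{-4\kappa j}.\tag{3.1}$$

*The function $\psi(y)\triangleq P(\bar x+Yy+z(y))$ satisfies*

$$\psi(y)=\min\{P(\bar x+Yy+z):Y^Tz=0,\ \|z\|\le\kappa\}.\tag{3.2}$$

*Under Assumption 3.2(a), $\psi$ extends holomorphically to $\{y\in\mathbb C^d:\|y\|<\kappa^2\}$, where $|\psi|\le2\beta$.*

*Proof.* Let $H\triangleq\nabla^2\varphi(\bar x)$ and $\mathcal Z\triangleq\{z:Y^Tz=0,\ \|z\|\le\kappa\}$. Let $F_y$ be the map iterated in (2.5). For $z\in\mathcal Z$, the point $x=\bar x+Yy+z$ is within $2\kappa$ of $\bar x$, so

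$$\|\nabla^2P(x)-H\|\le2\kappa\beta+\mu\beta\le4\kappa\beta.\tag{3.3}$$

By (2.4), the eigenvalues of $\Pi H\Pi$ on $\operatorname{range}(\Pi)$ lie in $[8\kappa\beta,\beta]$. Hence $F_y$ has Lipschitz constant at most $(1-8\kappa)+4\kappa=1-4\kappa$ on $\mathcal Z$. Moreover,

$$\|F_y(0)\|\le\beta^{-1}(\tau+\beta\|y\|+\mu\beta)\le3\kappa^2 ,$$

so $\|F_y(z)\|\le3\kappa^2+(1-4\kappa)\kappa\le\kappa$ on $\mathcal Z$. Thus $F_y$ is a contraction of $\mathcal Z$ into itself, which proves (3.1).

At the fixed point we have $\Pi\nabla P=0$. By (2.4) and (3.3), the function minimized in (3.2) is convex on $\mathcal Z$, and (3.2) follows.

Under Assumption 3.2(a), the contraction estimates hold for complex $y$ and $z$ as well, because a real matrix has the same norm over $\mathbb C$ as over $\mathbb R$. Each $z^j$ is holomorphic in $y$ and the convergence is uniform. Therefore $z(\cdot)$ and $\psi$ are holomorphic, and $|\psi|\le\beta+\mu\beta\le2\beta$. □

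The reduced step therefore solves a trust region problem for $P$ itself.

**Lemma 3.4.** *The reduced step satisfies $\|x^+-\bar x\|\le2\kappa$ and*

$$P(x^+)\le\min_{\mathbb B(\bar x,2r)}P+\tfrac12\eta.\tag{3.4}$$

*Proof.* Every $y\in\mathcal Q$ has $\|y\|\le2r\sqrt d<\kappa^2$, so Lemma 3.3 applies and gives the first claim. Each point of $\mathbb B(\bar x,2r)$ can be written as $\bar x+Yy+z$ with $y\in\mathcal Q$ and $z\in\mathcal Z$. By (3.2), it is thus enough to prove that $\tilde\psi(\hat y)\le\min_{\mathcal Q}\psi+\eta/2$. Since $\|\nabla P\|\le2\beta$, (3.1) and (2.6) give

$$|\tilde\psi-\psi|\le\beta e^{-4\kappa J}\le\frac{\eta}{16\Lambda_D^d}\quad\text{on }\mathcal Q.\tag{3.5}$$

Consider first the grid variant. By (3.2), $\psi$ is $2\beta$-Lipschitz, so $\tilde\psi(\hat y)\le\min_{\mathcal Q}\psi+\eta/8+\eta/16$, as required.

For the interpolation form we use two facts about interpolation in $D+1$ Chebyshev points of $[-1,1]$ [22, Theorems 8.2 and 15.2]. The interpolation operator has norm at most $\Lambda_D$ in the maximum norm. If a function is holomorphic and bounded by $b$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$, then its interpolation error is at most $4b\varrho^{-D}/(\varrho-1)$.

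Take $\varrho=4$, for which the major semiaxis is $17/8$. After scaling by $2r$, the product of $d$ such ellipses lies in the ball $\|y\|\le\frac{17}{20}\kappa^2$. If $I_i$ denotes interpolation in the $i$th variable, Lemma 3.3 then gives $|\psi-I_i\psi|\le3\beta4^{-D}$ on $\mathcal Q$. By (2.6) and the identity

$$\psi-I_1\cdots I_d\psi=\sum_{i=1}^dI_1\cdots I_{i-1}(\psi-I_i\psi),$$

the interpolant of $\psi$ is within $\eta/16$ of $\psi$. By (3.5), it is also within $\eta/16$ of $p$. Hence $|p-\psi|\le\eta/8$ on $\mathcal Q$, and so $\psi(\hat y)\le\min_{\mathcal Q}\psi+3\eta/8$. A last use of (3.5) finishes the proof. □

**Lemma 3.5.** *All iterates lie in $\mathcal L$, the values $P(x_k)$ decrease, and the algorithm stops. It takes at most $2\beta/\gamma$ descent steps. Under Assumption 3.2(b), it computes at most $K$ reduced steps.*

*Proof.* Suppose that $x_k\in\mathcal L$, and let $s=\tau/\beta<1$. A descent step along the negative gradient changes $\varphi$ by at most $-\tau s+\beta s^2/2=-\beta s^2/2$. A descent step along a vector satisfying (2.3) changes it by at most $-\sigma s^2/4+\beta s^3/6$. As $\beta s=\tau\le\sigma\le\beta$, both quantities are at most $-\sigma s^2/12=-2\gamma$. The term $\mu f$ grows by at most $\mu\beta\le\gamma$. Thus a descent step lowers $P$ by at least $\gamma$, while an accepted reduced step lowers it by at least $\eta/2$.

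In either case $\|x_{k+1}-x_k\|<1$, so $|f(x_{k+1})|\le\beta$. By induction,

$$\varphi(x_{k+1})\le P(x_0)+\mu\beta\le\varphi(x_0)+2\mu\beta\le\varphi(x_0)+1 .$$

All values $P(x_k)$ lie in $[-\mu\beta,\beta+\mu\beta]$, an interval of length at most $2\beta$. This proves termination and the bound on the number of descent steps. Finally, reduced steps are computed only at points with $\|\nabla\varphi\|\le\tau$, and by Step 1 these points are more than $r$ apart. □

### 3.2. Global Convergence and Complexity.

We now state our main result.

**Theorem 3.6.** *Suppose that Assumption 3.1 holds.*

*(a) For every $\epsilon\in(0,\frac12]$, Algorithm RED returns an $(\epsilon,r)$-solution $x$ and a vector $\lambda$ with*

$$\|A(x)^Tc(x)\|\le\epsilon^2,\qquad\|g(x)+A(x)^T\lambda\|\le\epsilon.\tag{3.6}$$

*(b) Let $(x_j,\lambda_j)$ be the outputs for tolerances $\epsilon_j\to0$. Then*

$$A_j^Tc_j\to0\qquad\text{and}\qquad g_j+A_j^T\lambda_j\to0,$$

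*and every limit point of $\{x_j\}$ is a $(0,r/2)$-solution. In particular, every feasible limit point is a local minimizer of (1.1). If $\{A_j\}$ is bounded and all of its limit points have full row rank, then $c_j\to0$.*

*(c) If Assumption 3.2 also holds, then the algorithm calls the deflation routine at most $K+2\beta/\gamma$ times. Outside that routine it makes at most*

$$C\,K\log^{d+1}(1/\epsilon)$$

*oracle calls, where $C$ depends only on $\beta$, $\sigma$, and $d$.*

The proof rests on two lemmas about the returned point.

**Lemma 3.7.** *The returned point $x$ satisfies $P(x)\le P(x')+\eta$ for all $x'\in\mathbb B(x,r)$.*

*Proof.* If the algorithm stops in Step 4, then $P(x)<P(x^+)+\eta/2$, and (3.4) applies with $\bar x=x$. If it stops in Step 1, then $\mathbb B(x,r)\subset\mathbb B(x_i,2r)$ for some $x_i\in\mathcal C$. Monotonicity and (3.4) then give $P(x)\le P(x_{i+1})\le P(x')+\eta/2$. □

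**Lemma 3.8.** *The returned point is an $(\epsilon,r)$-solution, and (3.6) holds.*

*Proof.* We have $x\in\mathcal L$ by Lemma 3.5. For $x'\in\mathbb B(x,r)$, Lemma 3.7 reads

$$\tfrac12\|c(x)\|^2+\mu f(x)\le\tfrac12\|c(x')\|^2+\mu f(x')+\eta .$$

Since $\mu|f(x')-f(x)|+\eta\le\mu\beta+\eta\le\epsilon^2/2$, we obtain (1.3a). If $\|c(x')\|\le\|c(x)\|$, the same inequality gives $f(x)\le f(x')+\eta/\mu$. This implies (1.3b).

Next take a step of length $s=\mu\epsilon/(2\beta)\le r$ from $x$ in the direction $-\nabla P(x)$. Lemma 3.7 and the bound $\|\nabla^2P\|\le2\beta$ give $s\|\nabla P(x)\|-\beta s^2\le\eta$, that is, $\|\nabla P(x)\|\le\mu\epsilon$. Because $\nabla P=\mu(g+A^T\lambda)$, this is the second inequality in (3.6). It also gives $\|A^Tc\|\le\mu\epsilon+\mu\beta\le\epsilon^2$. □

*Proof of Theorem 3.6.* Part (a) follows from Lemmas 3.5 and 3.8.

The two limits in (b) follow from (3.6). Under the stated rank condition, $\|A_j^Tc_j\|$ is at least a fixed positive multiple of $\|c_j\|$ for large $j$, so $c_j\to0$.

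Now let $x_j\to x_*$ along a subsequence, so that $x_*\in\mathcal L$. Any $x'\in\mathbb B(x_*,r/2)$ lies in $\mathbb B(x_j,r)$ for large $j$ in the subsequence. Passing to the limit in (1.3a) gives $\|c(x_*)\|\le\|c(x')\|$. In particular, $\|c(x_*)\|\le\|c_j\|$ for such $j$. If $\|c(x')\|\le\|c(x_*)\|$, then (1.3b) therefore applies at $x_j$ and gives $f_j\le f(x')+\epsilon_j$. Hence $f(x_*)\le f(x')$, which proves (b).

For (c), let implied constants depend only on $\beta$, $\sigma$, and $d$. By (2.2) we have $1/\eta=O(\epsilon^{-6})$, so (2.6) gives $D=O(\log(1/\epsilon))$ and $J=O(\log(1/\epsilon))$. A reduced step runs $J$ slice iterations at each of $(D+1)^d+1$ points, and so makes $O(\log^{d+1}(1/\epsilon))$ oracle calls. A descent step makes $O(1)$ calls. The counts in Lemma 3.5 complete the proof. □

### 3.3. A Matching Lower Bound.

The bound in Theorem 3.6(c) is the product of about $\log^d(1/\epsilon)$ interpolation nodes and about $\log(1/\epsilon)$ iterations per node. One might hope to save the second factor by sharing work between nodes. No deterministic method can do so.

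**Theorem 3.9.** *For every $d\ge1$ there are constants $\beta$, $\sigma$, and $K$ with the following property. For each $\rho\in(0,1]$ there are $C_0,\epsilon_0>0$, depending only on $d$ and $\rho$, such that for $\epsilon\le\epsilon_0$, any deterministic method that returns an $(\epsilon,\rho)$-solution of every problem satisfying Assumptions 3.1 and 3.2 with these constants makes at least*

$$C_0\log^{d+1}(1/\epsilon)$$

*oracle calls on one such problem. This remains true if the method may call, at no cost, a routine about which it knows only that it satisfies the deflation condition.*

We begin with the linear algebra. The next lemma says that $T$ adaptively chosen products, shared among $N$ right-hand sides, leave some residual of size at least $8^{-T/N}$.

**Lemma 3.10.** *Let $N,T\ge1$ and $m=N(T+1)+T$, and let $B$ consist of the first $N$ columns of the $m\times m$ identity. There is $\chi\in[\frac14,\frac12]$, depending only on $T$, such that the following holds. For any deterministic procedure that adaptively requests $T$ products with an unknown symmetric $m\times m$ matrix, there are a symmetric matrix $M_0$ and a unit vector $w$ with*

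$$2I\preceq M_0\preceq4I,\qquad B^TM_0^{-1}B=\chi I,\qquad\|B^Tw\|\ge8^{-T/N},$$

*such that the vectors $v_1,\dots,v_T$ submitted on input $M_0$ satisfy $w^TM_0v_k=0$ for all $k$.*

*Proof.* For a function $h$ on $[2,4]$, write

$$\operatorname{av}h\triangleq\frac1\pi\int_0^\pi h(3+\cos\theta)\,d\theta .$$

Let $\mathcal P$ be the space of $\mathbb R^N$-valued polynomials in $s$ of degree at most $T$, with inner product $\operatorname{av}(p^Tq)$. Let $S$ be multiplication by $s$ followed by orthogonal projection onto $\mathcal P$. This operator is symmetric with spectrum in $[2,4]$, and it acts in the same way on each of the $N$ components. Hence the compression of $S^{-1}$ to the constant polynomials is $\chi I$, with $\chi$ as stated.

On the $m$-dimensional space $\mathcal H\triangleq\mathcal P\oplus\mathbb R^T$, let $\hat M\triangleq S\oplus3I$. We answer the requests while building an isometry $U$ from a growing subspace $V\subset\mathbb R^m$ into $\mathcal H$. Initially $V=\operatorname{range}(B)$, and $U(Ba)$ is the constant polynomial $a$. The request $v_k$ is handled as follows.

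1. If $v_k\notin V$, adjoin to $V$ the normalized component of $v_k$ orthogonal to $V$. Map it to the $k$th unit vector of $\mathbb R^T$.
2. If $\hat MUv_k\notin U(V)$, adjoin any unit vector orthogonal to $V$. Map it to the normalized component of $\hat MUv_k$ orthogonal to $U(V)$.
3. Answer $U^{-1}\hat MUv_k$.

Let $q_k$ be the $\mathcal P$-component of $Uv_k$. By induction, before request $k$ the space $U(V)$ lies in the span of the constants, of $Sq_1,\dots,Sq_{k-1}$, and of the first $k-1$ unit vectors of $\mathbb R^T$. In particular, the first step keeps $U$ isometric. At the end, extend $U$ to an isometry of $\mathbb R^m$ onto $\mathcal H$ and put $M_0\triangleq U^{-1}\hat MU$. All answers are products with $M_0$, and the first two asserted properties hold.

The same induction shows that $q_k$ is a combination of a constant and $Sq_1,\dots,Sq_{k-1}$. Thus $\deg q_k\le k-1$ and $Sq_k=sq_k$. The $N\times T$ polynomial matrix $Q=[q_1\ \cdots\ q_T]$ therefore satisfies

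$$Q(s)=F+sQ(s)E,\qquad\text{so that}\qquad Q(s)=F(I-sE)^{-1},$$

where $F$ and $E$ are constant matrices and $E$ is strictly upper triangular.

Let the $i$th column of the $N\times N$ polynomial matrix $R$ be the component of the $i$th constant unit vector orthogonal to $sq_1,\dots,sq_T$. Then $R(s)=I-sQ(s)Z$ for a constant matrix $Z$. Sylvester's determinant identity and $\det(I-sE)=1$ give

$$\det R(s)=\det\big(I_T-s(I_T-sE)^{-1}ZF\big)=\det\big(I_T-s(E+ZF)\big).$$

Hence $\det R$ is a product of at most $T$ factors $1-s/s_j$ with $s_j\in\mathbb C\setminus\{0\}$.

For one such factor, write $s_j=3+\frac12(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$. Then $|s_j|\le4|\zeta|$ and

$$s_j-(3+\cos\theta)=\frac{(\zeta-e^{i\theta})(\zeta-e^{-i\theta})}{2\zeta}.$$

Jensen's formula yields $\operatorname{av}\log|s_j-s|=\log(|\zeta|/2)$, and so $\operatorname{av}\log|1-s/s_j|\ge-\log8$. By the arithmetic–geometric mean inequality for the squared singular values of $R(s)$, and the convexity of the exponential,

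$$\frac1N\operatorname{av}\|R\|_F^2\ \ge\ \operatorname{av}|\det R|^{2/N}\ \ge\ \exp\Big(\frac2N\operatorname{av}\log|\det R|\Big)\ \ge\ 8^{-2T/N},$$

where $\|\cdot\|_F$ is the Frobenius norm. Thus some column of $R$, say the $i$th, has norm at least $8^{-T/N}$ in $\mathcal P$.

Projection from $\mathcal H$ onto $\mathcal P$ does not increase distances, fixes the constants, and sends $UM_0v_k$ to $sq_k$. Therefore the $i$th column of $B$ is at distance at least $8^{-T/N}$ from the span of the vectors $M_0v_k$. Take $w$ to be its normalized component orthogonal to that span. □

We will encode $N=\ell^d$ right-hand sides as coefficients of a polynomial. For $y\in\mathbb R^{d+1}$, let $\omega(y)\in\mathbb R^N$ have the entries

$$\prod_{i=1}^d(y_i/12)^{\alpha_i},\qquad\alpha\in\{0,\dots,\ell-1\}^d .$$

**Lemma 3.11.** *There is $\Gamma\ge1$, depending only on $d$ and $\rho$, such that for all $\ell\ge1$, all $a\in\mathbb R^N$, and all unit vectors $y^\circ\in\mathbb R^{d+1}$, some unit vector $y'$ satisfies $\|y'-y^\circ\|\le\rho/2$ and $|a^T\omega(y')|\ge\Gamma^{-\ell}\|a\|$.*

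*Proof.* Cover the unit sphere by finitely many closed caps with nonempty relative interior and diameter at most $\rho/2$. For some $h>0$, the projection of each cap onto the first $d$ coordinates contains a coordinate cube of side $h$. Let $\Theta$ be the maximum of $|a^T\omega|$ on a cap that contains $y^\circ$.

By Bernstein's growth inequality, a polynomial of degree at most $\ell$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3u)^\ell$ on the complex disc of radius $u\ge1$. Apply this in each variable after rescaling, with $u=26/h$. It gives $|a^T\omega|\le(78/h)^{d\ell}\Theta$ on the torus $|y_1|=\dots=|y_d|=12$. By Parseval's identity, the root mean square of $a^T\omega$ on this torus is $\|a\|$. Hence $\Gamma=(78/h)^d$ has the required property. □

Now fix a small $\epsilon$ and set

$$\ell\triangleq\Big\lfloor\frac{\log(1/\epsilon)}{8\log(8\Gamma)}\Big\rfloor,\qquad N\triangleq\ell^d,\qquad T\triangleq\ell^{d+1}.\tag{3.7}$$

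Take $m$, $B$, and $\chi$ from Lemma 3.10, and let $b(y)\triangleq\epsilon^{1/4}B\omega(y)$. For a symmetric matrix $M$ with $I\preceq M\preceq4I$, consider the problem in the variables $x=(y,z)\in\mathbb R^{d+1}\times\mathbb R^m$ with

$$f=0,\qquad c_M(y,z)\triangleq\begin{bmatrix}y^Ty-1\\ Mz-b(y)\\ 2\epsilon+\chi\,b(y)^Tb(y)-b(y)^Tz\end{bmatrix},\qquad x_0\triangleq(e_1,0),\tag{3.8}$$

where $e_1$ is the first coordinate vector.

**Lemma 3.12.** *For all sufficiently small $\epsilon$, the problems (3.8) satisfy Assumptions 3.1 and 3.2 with constants $\beta$, $\sigma$, and $K$ that depend only on $d$. They admit a deflation routine whose output does not depend on $M$.*

*Proof.* Implied constants here depend only on $d$. Let $c^\circ(y,z)\triangleq(y^Ty-1,\ Mz,\ 0)$ and $\varphi^\circ\triangleq\frac12(c^\circ)^Tc^\circ$. On the complex ball $\|x\|\le6$ we have $\|\omega(y)\|^2\le(4/3)^d$, and therefore

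$$\|b(y)\|+\|c_M(x)-c^\circ(x)\|=O(\epsilon^{1/4}),\qquad\|c^\circ(x)\|=O(1).\tag{3.9}$$

Cauchy's estimates do not involve the dimension. They show that on the complex ball $\|x\|\le5$, the function $\varphi=\frac12c_M^Tc_M$ and its first three derivatives are $O(1)$. They also show that the first two derivatives of $\varphi-\varphi^\circ$ are $O(\epsilon^{1/4})$ there.

For small $\epsilon$ we have $\varphi(x_0)\le1$, so $\|c_M\|\le2$ on $\mathcal L$. It follows in turn that

$$\|y\|^2\le3,\qquad\|b(y)\|\le1,\qquad\|z\|\le3\qquad\text{on }\mathcal L.\tag{3.10}$$

Thus $\mathcal L\subset\mathbb B(0,4)$, and Assumptions 3.1(a) and 3.2(a) hold with $\beta=O(1)$.

Put $u=\|y\|^2$. Then

$$\nabla\varphi^\circ=\begin{bmatrix}2(u-1)y\\M^2z\end{bmatrix},\qquad\nabla^2\varphi^\circ=\begin{bmatrix}2(u-1)I+4yy^T&0\\0&M^2\end{bmatrix}.$$

There are three cases.

- If $u\le\frac14$, the curvature of $\varphi^\circ$ along $(e_1,0)$ is at most $6u-2\le-\frac12$.
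- If $u>\frac14$ and $|u-1|\ge\frac14$, then $\|\nabla\varphi^\circ\|\ge\frac14$.
- If $|u-1|<\frac14$, then $\nabla^2\varphi^\circ\succeq I$ on $\operatorname{span}(y)\times\mathbb R^m$, which has codimension $d$.

For small $\epsilon$, Assumption 3.1(b) therefore holds with $\sigma=\frac18$. The deflation condition is met by returning $(e_1,0)$ if $u\le\frac14$, and an orthonormal basis of $y^\perp\times\{0\}$ otherwise.

Finally, if $x\in\mathcal L$ and $\|\nabla\varphi(x)\|\le\tau=r/4$, then $\|z\|\le\|\nabla\varphi^\circ(x)\|\le r/3$ for small $\epsilon$. Two such points that are more than $r$ apart have $y$-components more than $r/3$ apart. These components lie in a ball of radius $2$ in $\mathbb R^{d+1}$, which bounds $K$ in terms of $d$. □

*Proof of Theorem 3.9.* We reveal to the method everything in (3.8) except $M$, and give it the deflation routine of Lemma 3.12. An oracle call can then be answered with three products by $M$, one each for $c$, $Au$, and $A^T\lambda$. The Hessians of $f$ and $\lambda^Tc$ do not involve $M$.

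Run the method for at most $(T-1)/3$ calls. If it returns a point $\hat x=(\hat y,\hat z)$, request also the product $M\hat z$. After padding with zero vectors, this is a procedure that requests $T$ products. Let $M_0$ and $w$ be given by Lemma 3.10. We show that the method cannot have stopped on the problem with $M=M_0$. In view of (3.7), this proves the theorem.

Suppose that it did stop, so that $\hat x$ is an $(\epsilon,\rho)$-solution for $M_0$. Implied constants may now also depend on $\rho$.

*The output has violation greater than $\epsilon$.* Let $c^{(2)}$ and $c^{(3)}$ be the last two blocks of $c_{M_0}(\hat x)$. Since $B^TM_0^{-1}B=\chi I$, we have

$$c^{(3)}=2\epsilon-b(\hat y)^TM_0^{-1}c^{(2)} .$$

By (3.10), $2\epsilon\le|c^{(3)}|+\|c^{(2)}\|$. Hence

$$\|c_{M_0}(\hat x)\|\ge\sqrt2\,\epsilon.\tag{3.11}$$

*The output is close to the sphere.* Write $\hat y=ay^\circ$ with $a\ge0$ and $\|y^\circ\|=1$, and let $x^\circ\triangleq(y^\circ,0)$. Put $s=\rho/4$ and $x_s\triangleq\hat x+s(x^\circ-\hat x)$. By (3.10), $x_s\in\mathbb B(\hat x,\rho)$. The $y$-component of $x_s$ has norm $a_s=a+s(1-a)$, and

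$$|1-a_s^2|=(1-s)|1-a|(1+a_s)\le(1-s^2)|1-a^2| .$$

The $z$-component is multiplied by $1-s$, so $\|c^\circ(x_s)\|\le(1-s^2)\|c^\circ(\hat x)\|$. Combining this with (1.3a) and (3.9) gives

$$\|\hat x-x^\circ\|\le\|c^\circ(\hat x)\|=O(\epsilon^{1/4}).\tag{3.12}$$

*A feasible point can be hidden near the output.* Apply Lemma 3.11 to the vector $B^Tw$, whose norm is at least $8^{-\ell}$. We obtain a unit vector $y'$ with $\|y'-y^\circ\|\le\rho/2$ and

$$|w^Tb(y')|\ge\epsilon^{1/4}(8\Gamma)^{-\ell}\ge\epsilon^{3/8}.$$

Define

$$\vartheta\triangleq\frac{2\epsilon}{(w^Tb(y'))^2}\le2\epsilon^{1/4},\qquad M_1\triangleq(M_0^{-1}+\vartheta ww^T)^{-1}.$$

For small $\epsilon$ we have $\vartheta\le\frac12$, so $I\preceq M_1\preceq4I$. Since $w^TM_0v_k=0$, we have $M_1^{-1}M_0v_k=v_k$, that is, $M_1v_k=M_0v_k$ for every request. The method therefore returns the same point $\hat x$ on the problem with $M=M_1$, and $c_{M_1}(\hat x)=c_{M_0}(\hat x)$.

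Let $x'\triangleq(y',M_1^{-1}b(y'))$. The first two blocks of $c_{M_1}(x')$ vanish, and the third equals $2\epsilon-\vartheta(w^Tb(y'))^2=0$. By (3.9) and (3.12),

$$\|x'-\hat x\|\le\rho/2+O(\epsilon^{1/4})\le\rho$$

for small $\epsilon$. Together with (3.11), this contradicts (1.3a) for the problem with $M=M_1$. □

In these problems $n-t=d-1$. On the manifold $\{\|y\|=1,\ M_0z=b(y)\}$, the function $c_{M_0}$ is constant and its first two blocks have independent gradients, so its Jacobian has rank $t-1$. A loss of one unit of rank is thus enough to force the exponent $d+1$.

## 4. An Implementation.

Two computations were left unspecified in §2: the deflation routine and the minimization of the polynomial $p$. Neither requires a large matrix to be formed.

For deflation we use randomized subspace iteration; see, for example, [11]. Let $H=\nabla^2\varphi(x)$, draw $G\in\mathbb R^{n\times d}$ with independent standard normal entries, and compute an orthonormal basis $Y$ for the range of $(I-H/(2\beta))^qG$. If $Y^THY$ has a unit eigenvector $u$ with eigenvalue at most $-\sigma/2$, return $v=Yu$. Otherwise return $Y$. The analysis is standard, and we include it for completeness.

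**Lemma 4.1.** *Suppose that Assumption 3.1 holds. Let $\delta\in(0,1)$ and $a=\delta/(d+2)$. If $q\ge\kappa^{-1}\log\big(d\sqrt n\,a^{-3/2}/\kappa\big)$, then the routine satisfies the deflation condition with probability at least $1-\delta$. It uses $d(q+1)$ products with $H$.*

*Proof.* Work in an orthonormal eigenbasis of $H$, ordered by increasing eigenvalue, and let $G_1$ consist of the first $d$ rows of $G$. The norm of each row of $G_1^{-1}$ is the reciprocal of the distance from one column of $G_1$ to the span of the others. That distance is distributed as the modulus of a standard normal variable, so it is below $a$ with probability at most $a$. Together with Markov's inequality for $\|G\|_F^2$, this shows that with probability at least $1-\delta$,

$$|G_{11}|\ge a,\qquad\|G_1^{-1}\|\le\sqrt d/a,\qquad\|G\|\le\sqrt{nd/a}.$$

Assume these bounds. Then $(1-\kappa)^q\|G\|\max\{|G_{11}|^{-1},\|G_1^{-1}\|\}\le\kappa$.

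Let $h(\nu)=1-\nu/(2\beta)$. Both $h(-3\sigma/4)/h(-\sigma)$ and $h(\sigma)/h(3\sigma/4)$ are at most $1-\kappa$.

Suppose that $\nu_1\le-\sigma$, and normalize the first column of $h(H)^qG$. Its component along eigenvalues above $-3\sigma/4$ has norm at most $(1-\kappa)^q\|G\|/|G_{11}|\le\kappa$. Its Rayleigh quotient is therefore at most $-3\sigma/4+2\beta\kappa^2\le-\sigma/2$, and the routine returns a vector satisfying (2.3).

Otherwise $\nu_{d+1}\ge\sigma$. A returned vector satisfies (2.3) by construction, so it is enough to verify (2.4). Let $z$ be a unit vector with $Y^Tz=0$. Then $G^Th(H)^qz=0$, so the first $d$ coordinates of $h(H)^qz$ have norm at most $\|G_1^{-1}\|\|G\|h(\sigma)^q$. Hence the component of $z$ along eigenvalues below $3\sigma/4$ has norm at most $\kappa$. It follows that $z^THz\ge3\sigma/4-2\beta\kappa^2\ge\sigma/2$. □

Allow failure probability $\delta/(2j^2)$ at the $j$th call of the routine. A union bound and Theorem 3.6 then give a complete count.

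**Corollary 4.2.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, Algorithm RED with this routine returns an $(\epsilon,r)$-solution satisfying (3.6) after at most*

$$C\,K\big(\log^{d+1}(1/\epsilon)+\log(nK/\delta)\big)$$

*oracle calls in total, where $C$ depends only on $\beta$, $\sigma$, and $d$.*

Minimizing $p$ requires no oracle calls. Solvability of $s$ polynomial inequalities of degree at most $D'\ge2$ in $d$ real unknowns can be decided with $(sD')^{O(d)}$ arithmetic operations and comparisons [18]. Bisection on the level finds a nonempty sublevel set of $p$ in $\mathcal Q$ whose level is within $\eta/16$ of the minimum. We then halve the cube repeatedly, always keeping a box that meets this set, until $p$ varies by at most $\eta/16$ on the box. Any point of that box can serve as $\hat y$.

Since $|p|\le3\beta$ on $\mathcal Q$, Markov's inequality for polynomials bounds its partial derivatives there by $3\beta D^2/(2r)$. Hence $O(\log(1/\epsilon))$ decisions suffice. The small problem thus costs $\log^{O(d)}(1/\epsilon)$ operations, independently of $n$ and $t$. Apart from this problem, the method stores $O(K+d)$ vectors.

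## 5. Conclusion.

We have obtained the two limits of [7] without a condition on a penalty parameter, together with local optimality of all limit points. For analytic problems of nullity at most $d$ and bounded packing number, the deterministic matrix-free complexity of this task, given a deflation routine, is $\Theta(\log^{d+1}(1/\epsilon))$. The bound holds however close the Jacobian comes to losing rank in those $d$ directions.

The results concern a new algorithm and make no claim about TRINS itself. The algorithm needs the constants $\beta$, $\sigma$, and $d$, and its cost grows exponentially with $d$. At a feasible point $d\ge n-t$, so the method is not suited to feasible problems with many degrees of freedom. We have not tuned the constants or tested the method numerically.

Two questions remain open. The lower bound is for deterministic methods, and we do not know whether randomization can lower the exponent. It also relies on the local guarantee (1.3a), so a smaller exponent may be possible if only the first-order residuals (3.6) are required.
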